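# Identifying Mixtures of Polyploid 3D Genomes from Unphased Power-Law Contacts via Rigidity Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hi-C experiment adds up the contacts of all copies of two loci over all cells in a sample. We study when these sums determine the underlying 3D structures. The sample is modeled as a finite mixture of clones, each with at least two copies of every locus. Contacts follow a power law with exponent $\alpha<0$ and are observed without noise on the edges of an arbitrary graph. For irrational $\alpha$, we prove that almost every mixture is identifiable, up to isometries and relabeling, if and only if two conditions hold: phased distances on the same pairs would suffice, and the graph satisfies an explicit packing condition after the deletion of any edge. For a given graph and given copy numbers, this criterion is valid for all but finitely many $\alpha<0$. For irrational $\alpha$, the same conditions give the number of clones and their copy numbers, among models with no more degrees of freedom. If there are at least two more measurements than degrees of freedom, they also give almost every exponent. In particular, for irrational $\alpha$, a full contact matrix identifies almost every mixture of $R$ diploid genomes exactly when it has at least $12R+1$ loci. For every $\alpha<0$ other than an even integer, we characterize finite identifiability and give a sufficient condition for uniqueness.

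## 1. Introduction

The folding of chromosomes influences gene expression, and Hi-C is the main genome-wide probe of this folding [16]. Reconstruction methods often represent loci by beads and take contact counts to be proportional to a negative power of the distance [25]. The measured counts are sums of such terms. The copies of a locus are usually indistinguishable [4], a tumor may carry more than two of them, and a bulk sample contains cells with different structures. In addition, only some pairs of loci are measured reliably, and the exponent has to be estimated.

Belyaeva, Kubjas, Sun and Uhler [3] asked whether such *unphased* data can determine a structure at all. They showed that sums of squared distances do not determine a diploid genome, and they obtained uniqueness by adding distances between neighboring beads and three-way contacts. They pointed to cancer genomes and to unknown contact laws as further directions. Cifuentes, Draisma, Henriksson, Korchmaros and Kubjas [5] proved finite identifiability for one diploid genome with exponent $-2$, a full contact matrix and at least 12 loci. Their proof is a Jacobian computation, and they left other exponents open. Haploid single-cell data are treated in [10].

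We consider the following problem. Let $G=(V,E)$ be a simple graph on $n\ge 6$ loci, whose edges are the measured pairs. A *type* $\tau$ consists of a number $R$ of clones and of copy numbers $k_{ri}\ge2$ for each clone $r$ and locus $i$. A *configuration* $p$ assigns a position $p_{ri\mu}\in\mathbb R^3$ to each copy, or *bead*. The data are

$$
c_{ij}(p,\alpha)=\sum_{r=1}^R\sum_{\mu=1}^{k_{ri}}\sum_{\nu=1}^{k_{rj}}\|p_{ri\mu}-p_{rj\nu}\|^{\alpha},\qquad ij\in E. \tag{1.1}
$$

Here $\alpha<0$, and all distances in (1.1) are required to be nonzero. Giving a clone proportion $w$ has the same effect as rescaling it by $w^{1/\alpha}$, so proportions are absorbed in the scales.

Two configurations are *equivalent* if they differ by an isometry of each clone and a *relabeling*, that is, a permutation of the clones and of the copies of each locus within each clone. We call $p$ *identifiable* if all configurations of its type with the same data are equivalent to it, and *finitely identifiable* if they form finitely many equivalence classes. With $N_r=\sum_i k_{ri}$, the number of degrees of freedom is

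$$
m=m(\tau)=\sum_r(3N_r-6).
$$

We first define certain sets of $m$ edges, called *skeletons*, by counting conditions. If $\alpha$ is not an even integer, almost every configuration is finitely identifiable exactly when $G$ contains a skeleton (section 2, Theorem 2.1). This answers the question of [5] for these negative exponents.

For uniqueness, let the *phased graph* $H_r$ join two beads of clone $r$ whenever their loci are adjacent in $G$. A graph is *globally rigid* if the edge lengths of a generic placement in $\mathbb R^3$ determine it up to isometry. Our criterion is:

> **(U)** Every $H_r$ is globally rigid, and $G-e$ contains a skeleton for every $e\in E$.

If (U) fails, almost no configuration is identifiable, for any $\alpha<0$ (section 3, Theorem 3.1). Our main result is the converse for irrational $\alpha$ (section 4, Theorem 4.1). It also recovers the type among those with at most $m$ degrees of freedom and, if $|E|\ge m+2$, almost every exponent. Rational exponents are treated in section 5. In section 6 we derive sharp bounds on the connectivity of $G$ and on the number of loci.

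The closest analogues in rigidity theory are the theorem that redundant rigidity characterizes globally rigid body-bar frameworks [8] and the work on polynomial measurements in [9, 21]. Our main proof starts from Connelly's observation that competing generic configurations share their stresses [7]. We combine it with Ax's differential method [1], whose consequences for generic powers appear in [2], to show that equality of the sums (1.1) forces equality of their individual terms.

## 2. Finite identifiability from unphased contacts

For $F\subseteq E$, let $V(F)$ be the set of loci incident to $F$. Put

$$
(\beta_{ri},\iota_{ri})=\begin{cases}(5,\,1)&\text{if }k_{ri}=2,\\ (6,\,3k_{ri}-6)&\text{if }k_{ri}\ge3.\end{cases}
$$

These numbers count the rigid motions and the internal degrees of freedom of the copies of a locus. We write $\beta_r(X)$ and $\iota_r(X)$ for their sums over $X\subseteq V$. A *skeleton* consists of pairwise disjoint sets $B_1,I_1,\dots,B_R,I_R\subseteq E$ such that, for each $r$:

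- $|B_r|=\beta_r(V)-6$, and $|F|\le\beta_r(V(F))-6$ for all nonempty $F\subseteq B_r$;
- $I_r$ can be oriented so that each locus $i$ has in-degree $\iota_{ri}$.

**Theorem 2.1.** *If $G$ contains a skeleton and $\alpha<0$ is not an even integer, then almost every configuration is finitely identifiable. If $G$ contains no skeleton, then for every $\alpha<0$ almost no configuration is finitely identifiable.*

For one diploid genome, a skeleton is a $(5,6)$-tight spanning subgraph together with an edge-disjoint spanning subgraph having one cycle in each component. Six edge-disjoint spanning trees, which a naive count would suggest, are not enough. Two copies of $K_{13}$ sharing a locus contain such trees, but they can rotate about the line through the two shared beads.

We now fix notation for the rest of the paper. Let $A$ be the edge set of the disjoint union of the $H_r$. Let $e(a)\in E$ be the pair of loci of $a\in A$, let $A_e$ be the set of phased edges over $e$, and let $A(F)=\bigcup_{e\in F}A_e$. With $\ell_a$ the squared length of $a$ and $s=\alpha/2$, we have $c_e=\sum_{a\in A_e}\ell_a^s$. A *congruence class* is a configuration up to an isometry of each clone.

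A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. The rows $d\ell_a$ form the *rigidity matrix*. At a generic configuration they define the *rigidity matroid*, with rank function $\operatorname{rk}$. Its *components* are the classes of edges connected by circuits. A *stress* is a vector $\sigma$ with $\sum\sigma_a\,d\ell_a=0$. Two beads are *linked* in a graph if joining them does not increase its rank.

Call $F\subseteq E$ independent if one can choose an edge from each $A_e$, $e\in F$, so that the chosen edges are independent in the rigidity matroid. By Rado's theorem this defines a matroid with rank function

$$
\rho(F)=\min_{F'\subseteq F}\big(|F\setminus F'|+\operatorname{rk}A(F')\big)\le m. \tag{2.1}
$$

See [20] for this and the other matroid formulas below.

The maps (1.1) are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, also when $\alpha$ varies. We use the following standard facts [11]. A definable set is null if and only if it has empty interior. Definable choice and the fiber dimension formula hold. A definable map on an open set is analytic on a dense open subset. The points where a smooth definable map has rank at most $j$ have an image of dimension at most $j$.

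The proof of Theorem 2.1 takes three lemmas. The first says that the rows $dc_e$ behave like Lovász's generic points of flats [17].

**Lemma 2.2.** *The Jacobian of $(c_e)_{e\in F}$ with respect to $p$ has rank at most $\rho(F)$ everywhere. If $s\notin\mathbb Z$, equality holds almost everywhere.*

*Proof.* By multilinearity, a minor with rows $F'\subseteq F$ equals

$$
\sum_T\Delta_T(p)\prod_{a\in T}s\,\ell_a^{s-1},
$$

where $T$ runs over the choices of one edge from each $A_e$, $e\in F'$, and $\Delta_T$ is the corresponding minor of the rigidity matrix. This gives the upper bound.

The $\ell_a$ are pairwise nonproportional irreducible complex polynomials. Analytic continuation around a general point of $\{\ell_a=0\}$ therefore multiplies $\ell_a^{s-1}$ by $e^{2\pi\mathrm i s}$ and fixes the other powers. If $s\notin\mathbb Z$, the terms of the sum transform by distinct characters of $\mathbb Z^A$. Hence the sum vanishes identically only if every $\Delta_T$ does. The real configurations form a connected open set, so a minor that is not identically zero is nonzero almost everywhere. ∎

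In the next two lemmas $R=1$, and we drop the index $r$. The following proof bounds the degree of a minor, in the spirit of [27].

**Lemma 2.3.** *If $C$ is a circuit of $\rho$, then any two copies of a locus in $V(C)$ are linked in $A(C)$.*

*Proof.* By (2.1), $\operatorname{rk}A(C)=|C|-1$ and $\operatorname{rk}A(F)\ge|F|$ for $F\subsetneq C$. By symmetry, either all pairs of copies of a locus are linked or none are. Suppose that the set $Z\subseteq V(C)$ of loci of the second kind is nonempty. Let $H^+$ be $A(C)$ together with a clique on the copies of each locus in $V(C)\setminus Z$. It has rank $|C|-1$.

Fewer than $3\sum_{i\in Z}k_i$ edges of $C$ lie inside $Z$. So some $i\in Z$ has $d_1<6k_i$ neighbors in $Z$ in the graph $C$. Let $d_2$ be the number of its other neighbors, and let $d=d_1+d_2$. Take two copies $x,y$ of $i$, and put $\delta=\operatorname{rk}H^+-\operatorname{rk}(H^+-x)$.

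Deleting all copies of $i$ leaves rank at least $|C|-d$. By submodularity and symmetry, each deletion costs at least $\delta$. Thus

$$
\delta\le(d-1)/k_i .
$$

The bead $x$ has at least $2d$ neighbors, so $\delta\ge\min(3,2d)$. Together these give $\delta\ge3$.

Choose a basis of $H^++xy$ consisting of a basis of $H^+-x$, of $\delta$ edges at $x$, and of $xy$. Choose a nonzero maximal minor $f$ of these rows that uses the three columns of $x$. Fix the other beads generically and regard $f$ as a polynomial in the position of $x$. Only $\delta+1$ rows depend on $x$. After we subtract row $xy$ from the other $\delta$, their entries in the columns of $x$ are constant. Each term of the determinant uses at least two such entries, so $\deg f\le\delta-1$.

The polynomial $f$ vanishes wherever row $xy$ is spanned by the rows of $H^+$. A collinear triangle has a stress, so $f$ vanishes on the line through $y$ and any common neighbor of $x$ and $y$. A planar $K_4$ has a stress, so $f$ vanishes on the plane through $y$ and any two adjacent common neighbors.

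The neighbors of $i$ outside $Z$ give $d_2$ distinct planes. Those in $Z$ give $2d_1$ lines through $y$, with generic directions and outside these planes. Divide $f$ by the equations of the planes and take a nonzero homogeneous part centered at $y$. This gives a ternary form of degree at most $D=\delta-1-d_2\ge 0$ that vanishes at $2d_1$ generic points of the projective plane. Hence $2d_1<(D+1)(D+2)/2$.

On the other hand, $D+1\le(d_1-1)/k_i<6$. Therefore

$$
(D+1)(D+2)/2\le3(D+1)\le\tfrac32(d_1-1)<2d_1,
$$

a contradiction. ∎

Let $\mathcal B$ and $\mathcal I$ be the matroids on $E$ in which a set is independent if all its nonempty subsets $F$ satisfy $|F|\le\beta(V(F))-6$ and $|F|\le\iota(V(F))$, respectively. By Hall's theorem, a set is independent in $\mathcal I$ exactly when it has an orientation with in-degrees at most $\iota_i$.

We use the following theorem of Tay [24] and Tanigawa [22, Theorem 4.9 and Corollary 4.14]. Replace each vertex with $\beta_i=5$ by a generic rigid rod, each other vertex by a rigid body, and each edge by a generic bar joining them. Then the matroid of the infinitesimal bar constraints is $\mathcal B$.

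**Lemma 2.4.** *The function $\rho$ is the rank function of the matroid union $\mathcal B\vee\mathcal I$, and*

$$
\rho(F)=\min\Big(|F\setminus F'|+\iota(V(F'))+\sum_t\big(\beta(V(F_t))-6\big)\Big), \tag{2.2}
$$

*where the minimum is over all $F'\subseteq F$ and all partitions $\{F_t\}$ of $F'$.*

*Proof.* Add to $A(F)$ a clique on the copies of each locus in $V(F)$. The resulting rank is $\iota(V(F))+b(F)$, where $b(F)$ is the rank of the rows $A(F)$ restricted to motions that move each locus as a rod or a body. The function $b$ is subadditive, and $b(F)\le\beta(V(F))-6$ for $F\neq\emptyset$. By (2.1), $\rho(F)$ is therefore at most the right side of (2.2).

The rank of $F$ in the union is $\min_{F'}(|F\setminus F'|+r_{\mathcal B}(F')+r_{\mathcal I}(F'))$. A minimal minimizer $F'$ has no coloop in either matroid. The rank formulas for count matroids then give $r_{\mathcal I}(F')=\iota(V(F'))$ and $r_{\mathcal B}(F')=\sum_t(\beta(V(F_t))-6)$ for some partition. So the right side of (2.2) is at most the rank in the union.

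It remains to show that each circuit $C$ of $\rho$ is dependent in the union. The constraint of a bar between rigid objects is bilinear in the homogeneous coordinates of its ends. Hence the rows $A_{ij}$ span the constraint of any bar joining the affine hulls of the two loci. A generic bar can be slid along its line to be of this form, since the hull of a body contains a plane. The theorem of Tay and Tanigawa thus gives $b(C)\ge r_{\mathcal B}(C)$. By Lemma 2.3,

$$
|C|-1=\iota(V(C))+b(C)\ge r_{\mathcal I}(C)+r_{\mathcal B}(C).\qquad∎
$$

*Proof of Theorem 2.1.* By definition, the matroid for $R$ clones is the union of the matroids $\rho_r$ of the single clones. Lemma 2.4 then shows that $\rho(E)=m$ if and only if $G$ contains a skeleton.

The congruence classes form a semialgebraic set of dimension $m$. If the Jacobian of $c$ has rank less than $m$ everywhere, almost every class lies in a fiber of positive dimension. Suppose instead that it has rank $m$ almost everywhere. The values with infinite fibers form a set of dimension less than $m$, so their preimage is null. Now apply Lemma 2.2. ∎

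## 3. Unidentifiability without redundant contacts

Section 2 describes when finitely many structures fit the data. We now show that uniqueness requires (U). The proof adapts Hendrickson's argument [15] to a setting in which beads can escape to infinity.

**Theorem 3.1.** *Let $\alpha<0$. If (U) fails, then almost no configuration is identifiable.*

**Lemma 3.2.** *Let $F\subseteq E$. Consider the finite limits of $(c_e)_{e\in F}$ along sequences in which the diameter of some clone tends to infinity. They lie in a definable set of dimension at most $m-3$.*

*Proof.* Along a subsequence, each clone splits into clusters whose internal distances converge and whose mutual distances diverge. Since $\alpha<0$, the limit depends only on the congruence classes of the clusters. A cluster of $j$ beads has $3j-3$, $3j-5$ or $3j-6$ parameters for $j=1$, $j=2$ or $j\ge3$, respectively. A clone with at least two clusters therefore has at most $3N_r-9$ parameters. ∎

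*Proof of Theorem 3.1.* By the proof of Theorem 2.1, we may assume that $c$ has rank $m$ almost everywhere. In particular, no locus is isolated.

Suppose that some $H_r$ is not globally rigid. Global rigidity holds for all generic placements or for none [13]. So for generic $p$ there is a noncongruent $q$ with the same phased lengths. These lengths are distinct, so a relabeling that makes $p$ and $q$ congruent must fix every edge and hence every bead. Thus $q$ is not equivalent to $p$.

Suppose next that $\rho(E-e)<m$. Then $c^-=(c_{e'})_{e'\neq e}$ has rank at most $m-1$, with equality almost everywhere. Consider it on all congruence classes with $\ell_a>0$ for $a\notin A_e$. Call a class *regular* if the beads of each clone are distinct and not coplanar, and no nontrivial relabeling fixes it. Regular classes modulo relabeling form an $m$-dimensional manifold.

The other classes form a set of dimension at most $m-2$. Indeed, a coincidence of beads costs three parameters, and a congruence between two clones costs $3N_r-6$. A clone that is coplanar, or invariant under a nontrivial isometry of finite order, has at most $2N_r\le3N_r-8$ parameters.

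Hence the images of irregular classes, the values at points of rank less than $m-1$, and the limits in Lemma 3.2 lie in a set of dimension at most $m-2$. For almost every $p$, the value $c^-(p)$ avoids this set. The fiber through $p$, modulo equivalence, is then a compact one-dimensional manifold, and the component of $p$ is a circle.

Since $c$ has rank $m$ at almost every $p$, the function $c_e$ on this circle is not critical at $p$. It therefore takes the value $c_e(p)$ at a second point. ∎

## 4. Identifiability from redundant contacts

We now prove our main result, the converse of Theorem 3.1.

**Theorem 4.1.** *Suppose that $G$ and $\tau$ satisfy (U). Let $q$ range over the configurations of all types $\tau'$ with $m(\tau')\le m(\tau)$.*

*(a) Let $\alpha<0$ be irrational. For almost every $p$ of type $\tau$, the equality $c(q,\alpha)=c(p,\alpha)$ implies that $q$ is equivalent to $p$.*

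*(b) Suppose also that $|E|\ge m+2$. For almost every pair $(p,\alpha)$ with $\alpha<0$, the equality $c(q,\alpha')=c(p,\alpha)$ with $\alpha'<0$ implies that $\alpha'=\alpha$ and that $q$ is equivalent to $p$.*

Some bound on $\tau'$ is needed, because a clone can be replaced by two rescaled copies of itself. We prepare the proof with two lemmas from differential algebra and four from rigidity theory. Primes always refer to the type $\tau'$.

Let $\mathbb F$ be the field of germs of complex-valued meromorphic functions at a point of a real analytic manifold $\mathcal Z$. Let $\Omega=\Omega_{\mathbb F/\mathbb C}$ be its space of Kähler differentials. Elements of $\mathbb F$ are algebraically independent over $\mathbb C$ exactly when their differentials in $\Omega$ are linearly independent. For a positive analytic germ $g$, put

$$
\vartheta(g)=\frac{dg}{g}-d(\log g)\in\Omega .
$$

This element need not be zero, although it vanishes on the coordinate derivations of $\mathcal Z$. The next lemma is the core of Ax's argument [1].

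**Lemma 4.2.** *The $\mathbb F$-linear relations among $\vartheta(g_1),\dots,\vartheta(g_j)$ are spanned by the integer vectors $\mu$ for which $g^\mu=\prod g_i^{\mu_i}$ is constant.*

*Proof.* Such vectors are clearly relations. A coordinate derivation $\partial$ acts on $\Omega$ by $f\,dg\mapsto(\partial f)\,dg+f\,d(\partial g)$, and this action kills each $\vartheta(g)$. The space of relations is therefore stable under all $\partial$, so its reduced echelon basis has constant entries.

Write a constant relation as $\sum_l\gamma_l\mu^{(l)}$, with integer vectors $\mu^{(l)}$ and with $\gamma_l\in\mathbb C$ linearly independent over $\mathbb Q$. For $h_l=g^{\mu^{(l)}}$, it says that $\sum\gamma_l\,dh_l/h_l=dv$ for some $v\in\mathbb F$. By [19, Proposition 4], such an identity forces each $h_l$ to be algebraic over $\mathbb C$, and hence constant. ∎

We treat both parts of the theorem together, with $\varepsilon=0$ in (a) and $\varepsilon=1$ in (b). Let $p$ and $s$ be analytic functions on $\mathcal Z$. If $\varepsilon=0$, assume that $s$ is an irrational constant and $p$ is a submersion. If $\varepsilon=1$, assume that $(p,s)$ is a submersion. Put

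$$
K=\mathbb C(p,s),\qquad u_a=\ell_a^s,\qquad z_a=\log\ell_a .
$$

**Lemma 4.3.** *The $2|A|$ functions $u_a,\ell_a$ are multiplicatively independent modulo constants. The $2|A|$ functions $u_a,z_a$ are algebraically independent over $K$.*

*Proof.* Suppose that $u^\mu\ell^{\tilde\mu}$ is constant, and fix an irrational value of $s$. The rational form $\sum(s\mu_a+\tilde\mu_a)\,d\ell_a/\ell_a$ in $p$ vanishes. Its residues give $\mu=\tilde\mu=0$.

By Lemma 4.2, the $\vartheta(u_a)$ and $\vartheta(\ell_a)$ are independent. They vanish on the coordinate derivations, so they remain independent together with the differentials of the coordinates of $p$, and of $s$ if $\varepsilon=1$. All these forms lie in the span of the equally many differentials of $u_a$, $z_a$, $p$ and, if $\varepsilon=1$, $s$. Those differentials are therefore independent. ∎

**Lemma 4.4.** *Suppose that $\rho(E-e)=m$ for all $e$. Then the coordinates $\sigma_a$ are nonzero and pairwise nonproportional on the generic stress space. Each component of the rigidity matroid has at least three edges and meets at least two sets $A_e$.*

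*Proof.* By (2.1), $\operatorname{rk}A(E\setminus S)\ge m-|S|+1$ for nonempty $S\subseteq E$. In particular, $A\setminus A_e$ spans. This gives the last assertion and shows that no cocircuit lies inside one $A_e$.

It remains to exclude a cocircuit $\{a,a'\}$ with $e(a)\ne e(a')$. Its complement would be a flat of rank $m-1$, and hence the closure of $A(E-e(a)-e(a'))$. So $\{a,a'\}$ would be invariant under permutations of copies. But swapping two copies at an end of $a$ moves $a$ within $A_{e(a)}$. ∎

**Lemma 4.5.** *Let $\kappa\in\mathbb Q^A$. If $\sum\kappa_a\sigma_a\ell_a=0$ for all stresses $\sigma$ of generic configurations, then $\kappa$ is constant on each component.*

*Proof.* Let $p$ be generic and let $\sigma$ be a stress whose support is a circuit. Let $h$ be an affine function with rational coefficients and $h(0)\neq0$, and put $h_v=h(p_v)$. The configuration $(p_v/h_v)_v$ is again generic. By the classical projective invariance of stresses, it has the stress $(\sigma_{vw}h_vh_w)$. Hence

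$$
\sum_{vw\in A}\kappa_{vw}\sigma_{vw}\frac{\|h_wp_v-h_vp_w\|^2}{h_vh_w}=0 .
$$

Fix $v$, multiply by $h_v$, and let $h$ tend to an affine function that vanishes at $p_v$ and at no other bead. We obtain $\sum_w\kappa_{vw}\sigma_{vw}h_w=0$ for every such function. Thus $\sum_w\kappa_{vw}\sigma_{vw}(p_w-p_v)=0$ for every $v$. So $(\kappa_a\sigma_a)$ is a stress on the same circuit, and is therefore a multiple of $\sigma$. ∎

**Lemma 4.6.** *Let two types satisfy the hypothesis of Lemma 4.4, and identify $A'$ with $A$ by a bijection. Let $p$ and $q$ be submersions from a manifold to the two configuration spaces. If $\ell'_a(q)=\ell_a(p)^\gamma$ for all $a$ and a constant $\gamma>0$, then $\gamma=1$.*

*Proof.* Otherwise, exchanging the types if necessary, we may assume $\gamma\notin\mathbb Z$. Let $M'\subseteq\mathbb C^A$ be the Zariski closure of the image of $\ell'$. It is irreducible, and the points $\ell(p)^\gamma$ are dense in it. Fix $a$, and let $D$ multiply coordinate $a$ by $e^{2\pi\mathrm i\gamma}$. Continuation around $\{\ell_a=0\}$ shows that $DM'=M'$.

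Thus $(\lambda,\sigma)\mapsto(D\lambda,D^{-1}\sigma)$ preserves the conormal variety of $M'$, which is irreducible. At a general point of it, the Laplacians of the primed graph with edge weights $\sigma$ and $D^{-1}\sigma$ consequently have the same rank.

At such a point, $\sigma$ is a stress of a complex configuration in which the ends $v,w$ of $a$ are distinct, and $\sigma_a\neq0$. The two Laplacians differ by a nonzero multiple of $xx^{\mathsf T}$, where $x=\mathbf 1_v-\mathbf 1_w$. The kernel of the first contains the coordinate vectors of the configuration, so $x$ is not in its range. The second Laplacian therefore has larger rank, a contradiction. ∎

The last lemma uses two results of Garamvölgyi, Gortler and Jordán [12, Theorems 3.5 and 3.6], which extend [14]. Let $H$ be globally rigid in $\mathbb R^3$ with at least five vertices. First, its rigidity matroid is connected. Second, any length-preserving edge bijection between a generic placement of $H$ and a generic placement of a graph without isolated vertices is induced by a graph isomorphism.

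**Lemma 4.7.** *Suppose that $G$ contains a skeleton and that every $H_r$ is globally rigid. Let $p$ and $q$ be generic, of types $\tau$ and $\tau'$. If there are length-preserving bijections $A_e\to A'_e$ for all $e$, then $p$ and $q$ are equivalent.*

*Proof.* Edges are independent exactly when their generic squared lengths are algebraically independent. So the bijections form an isomorphism of rigidity matroids. By [12], they map each $H_r$ isomorphically onto a subgraph $\tilde H_r$ whose edges form a component. The counts defining a skeleton force every locus to have degree at least five. The locus of a bead is therefore determined by the pairs below its edges, and the isomorphisms preserve loci.

The connected graph $\tilde H_r$ lies in one clone of $\tau'$ and contains at least two copies of every locus. Any other bead of that clone has at least four neighbors in $\tilde H_r$. The phased graph of the whole clone is thus globally rigid. Its edges form a single component, so it equals $\tilde H_r$. Hence the clones correspond bijectively, and global rigidity makes corresponding clones congruent. ∎

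*Proof of Theorem 4.1.* Write $\theta=p$ if $\varepsilon=0$ and $\theta=(p,s)$ if $\varepsilon=1$. Let $J$ be the Jacobian of $c$ with respect to $\theta$. Almost everywhere it has rank $m+\varepsilon$, even after the deletion of any row. For $\varepsilon=0$, this follows from (U) and Lemma 2.2. For $\varepsilon=1$, the extra column has entries $\sum_{a\in A_e}u_az_a$. They are algebraically independent over $K(u)$ by Lemma 4.3, and at least $m+1$ rows remain.

*Step 1: the competitor is generic.* There are finitely many types with $m'\le m$. Suppose that the theorem fails for one of them on a set of positive measure. By definable choice, on some open set there is an analytic map $\varphi$ that assigns to $\theta$ a counterexample $\theta'$, which is $q$ or $(q,s')$.

Differentiating the equality of the data gives $J=J'\,D\varphi$. Since $J'$ has rank at most $m'+\varepsilon$, we get $m'=m$, and $J$ and $J'$ have the same column space. The kernel of $J'$ then consists of the infinitesimal isometries of the clones. So the image of $D\varphi$ and these isometries span the tangent space at $\theta'$.

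Compose $\varphi$ with variable isometries of the clones. We obtain a manifold $\mathcal Z$ of counterexamples $(\theta,\theta')$ on which both projections are submersions. Moreover, $J'$ has rank $m+\varepsilon$ after the deletion of any row, so $\rho'(E-e)=m$ by Lemma 2.2. Thus Lemmas 4.3 and 4.4 apply to both types.

*Step 2: a generic dependence.* Let $\omega$ be a combination, with new indeterminates as coefficients, of a basis of the common left kernel of $J$ and $J'$ over $\mathbb F$. Every $\omega_e$ is nonzero, since every row is redundant. Put

$$
y_a=\omega_{e(a)}u_a\quad(a\in A),\qquad y'_b=\omega_{e(b)}u'_b\quad(b\in A').
$$

Then $y$ is a point of the linear space $Y=\{(\sigma_a\ell_a):\sigma\text{ a stress}\}$. This space has dimension $|A|-m$ and is defined over $\mathbb Q(p)$.

The vector $\omega$ has transcendence degree $|E|-m-\varepsilon$ over $\mathbb F$. So $(u,z,\omega)$ has transcendence degree at least $2|A|+|E|-m-\varepsilon$ over $K$. If $\varepsilon=1$, then $z$ satisfies the equation $\sum y_az_a=0$. In both cases it follows that

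$$
\operatorname{trdeg}_KK(y,\omega)=\operatorname{trdeg}_KK(u,\omega)\ge\dim Y+|E| .
$$

Hence $y$ is a generic point of $Y$ over $K$, and the $\omega_e$ are algebraically independent over $K(y)$. The same holds for $y'$ and $Y'$ over $K'=\mathbb C(q,s')$.

*Step 3: linear and multiplicative relations.* In $\Omega$ we have

$$
du_a=u_a\big(\vartheta(u_a)-s\,\vartheta(\ell_a)\big)+u_a\big(z_a\,ds+s\,d\ell_a/\ell_a\big).
$$

Multiply by $\omega_{e(a)}$ and sum over $a$. The second terms cancel, because $\omega J=0$. Do the same for the competitor. Since $\sum_{A_e}u_a=\sum_{A'_e}u'_b$ for every $e$, we get

$$
\sum_ay_a\big(\vartheta(u_a)-s\,\vartheta(\ell_a)\big)=\sum_by'_b\big(\vartheta(u'_b)-s'\vartheta(\ell'_b)\big).
$$

Let $W$ be the space of rational vectors $(\mu,\tilde\mu;\nu,\tilde\nu)$ for which $u^\mu\ell^{\tilde\mu}/(u'^{\nu}\ell'^{\tilde\nu})$ is constant. By Lemma 4.2, the vector $(y,-sy;\,y',-s'y')$ lies in the span of $W$. This has two consequences.

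First, by Lemma 4.3, the pair $(\mu,\tilde\mu)$ determines $(\nu,\tilde\nu)$ on $W$. Hence

$$
y'_b=L_b(y) \tag{4.1}
$$

for linear forms $L_b$ with coefficients in $K$.

Second, let $W'$ be the projection of $W$ to the coordinates $(\nu,\tilde\nu)$, and let $(\kappa,\tilde\kappa)$ be a rational vector orthogonal to $W'$. Then $\kappa-s'\tilde\kappa$ annihilates $y'$, and therefore all of $Y'$. The space $Y'$ is defined over $\mathbb Q(q)$, and $s'\notin\mathbb Q(q)$. So both $\kappa$ and $\tilde\kappa$ annihilate $Y'$, and by Lemma 4.5 they are constant on components. Consequently, for $b,b'$ in the same component,

$$
(\mathbf 1_b-\mathbf 1_{b'},\,0)\in W'\qquad\text{and}\qquad(0,\,\mathbf 1_b-\mathbf 1_{b'})\in W'. \tag{4.2}
$$

*Step 4: the individual terms agree.* Fix $b\in A'_e$. By Lemma 4.4, its component contains an edge $b'$ over some $e'\neq e$. By (4.2), there are an integer $N\ge1$, a vector $\mu\in\mathbb Z^A$ and a nonzero $f\in K$ with $(u'_b/u'_{b'})^N=fu^\mu$. Substituting (4.1) gives

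$$
\Big(\frac{L_b(y)}{L_{b'}(y)}\Big)^N\Big(\frac{\omega_{e'}}{\omega_e}\Big)^N=f\,y^\mu\prod_{a}\omega_{e(a)}^{-\mu_a}.
$$

The coordinates of $\omega$ are independent over $K(y)$. So $\sum_{a\in A_e}\mu_a=N$, and $(L_b/L_{b'})^N=fy^\mu$ as rational functions on $Y$.

Choose $a(b)\in A_e$ with $\mu_{a(b)}>0$. The coordinates are pairwise nonproportional linear forms on $Y$, by Lemma 4.4. Unique factorization in $K[Y]$ shows that $L_b=f_b\,y_{a(b)}$ on $Y$ for some nonzero $f_b\in K$. Dividing by $\omega_e$ gives $u'_b=f_bu_{a(b)}$. Therefore

$$
\sum_{b\in A'_e}f_bu_{a(b)}=\sum_{a\in A_e}u_a .
$$

The $u_a$ are independent over $K$, so $b\mapsto a(b)$ maps $A'_e$ onto $A_e$. By symmetry, $|A'_e|=|A_e|$. Hence this map is a bijection and every $f_b$ equals $1$. We identify $A'$ with $A$, so that $u'=u$.

*Step 5: the exponents agree.* Let $\varepsilon=1$ and $\gamma=s/s'$, so that $z'=\gamma z$. Take three edges $b,b',b''$ in one component of the primed graph. By the second part of (4.2), both $\gamma(z_b-z_{b'})$ and $\gamma(z_b-z_{b''})$ are polynomials of degree at most one in $z$ over $\mathbb C(s)$. The $z_a$ are algebraically independent, so $\gamma\in\mathbb C(s)$.

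Thus $s$ and $s'$ locally have the same level sets. On each of them, $p$ and $q$ are submersions and $\ell'=\ell^\gamma$. Lemma 4.6 gives $\gamma=1$.

In both cases we now have $s'=s$ and $\ell'=\ell$ on an open subset of $\mathcal Z$. At almost every point of it, $p$ and $q$ are both generic. By Lemma 4.7 they are equivalent, which contradicts the choice of $\varphi$. ∎

**Corollary 4.8.** *Assume (U), and let $\alpha<0$ be irrational. For almost every $p$ there are $C,\delta>0$ such that every $q$ of type $\tau$ with $\|c(q)-c(p)\|\le\delta$ is equivalent to a configuration within distance $C\|c(q)-c(p)\|$ of $p$.*

*Proof.* For almost every $p$, the value $c(p)$ avoids the set in Lemma 3.2. If $c(q_j)\to c(p)$, then a subsequence of $q_j$ converges up to isometries, and by Theorem 4.1 its limit is equivalent to $p$. The estimate follows because $c$ is an immersion on congruence classes at $p$. ∎

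## 5. Rational exponents

The proof in section 4 needs an irrational or variable exponent, while values such as $\alpha=-3$ are common in practice [25]. We give two results for rational exponents.

**Proposition 5.1.** *If $G$ and $\tau$ satisfy (U), then the conclusion of Theorem 4.1(a) holds for all but finitely many $\alpha<0$.*

*Proof.* The exponents for which the set of counterexamples has nonempty interior form a definable subset of $\mathbb R$, and hence a finite union of points and intervals. This subset contains no irrational number. ∎

The second result replaces redundancy of edges by redundancy of loci, as Tanigawa did for ordinary frameworks [23].

**Proposition 5.2.** *Let $\alpha<0$ not be an even integer. Suppose that every $H_r$ is globally rigid, that $G$ contains a skeleton, and that so does $G-i$, with the restricted type, for every locus $i$. Then almost every configuration is identifiable.*

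*Proof.* Suppose not. As in Step 1 above, we obtain an analytic choice $q=\varphi(p)$ of inequivalent competitors that induces a local diffeomorphism of congruence classes. Work near a point where the contacts on $G$ and on every $G-i$ have full rank at both $p$ and $q$. We may also assume that no four beads of a clone are coplanar.

The distances in $q$ among the loci other than $i$ are locally functions of the contacts on $G-i$. So they do not depend on the positions $p_i$ of the beads over $i$. They are also unchanged by small isometries of the clones of $p$.

Fix $e=ij$. Freeze two other loci in $p$, and normalize $q$ so that these loci are frozen there too. For each remaining locus $l$, we then have $q_l=\varphi_l(p_l)$. Let $\Gamma$ be the product of $R$ Euclidean groups. Applying a small $g\in\Gamma$ to all unfrozen loci of $p$ preserves the distances among these loci in $q$. Hence

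$$
\varphi_l(gp_l)=h(g,p)\,\varphi_l(p_l)\quad\text{for all unfrozen }l,
$$

with a unique $h(g,p)\in\Gamma$. Any two unfrozen loci determine $h$, and there are two disjoint such pairs. So $h$ does not depend on $p$ and is a local homomorphism.

Its differential is injective. Indeed, an element of the kernel gives an infinitesimal motion of $p$ that preserves the data and fixes the frozen loci, and such a motion is zero. The differential is thus an automorphism of the Lie algebra of $\Gamma$. It preserves the radical, which consists of the translations. Therefore $\varphi_i(p_i+t)=\varphi_i(p_i)+\Lambda t$ for small $t\in(\mathbb R^3)^R$ and an invertible linear map $\Lambda$.

Equality of the contacts on $e$ now reads

$$
\sum_{a\in A_e}\|d_a+t_{r(a)}\|^\alpha=\sum_{a\in A_e}\|d'_a+(\Lambda t)_{r(a)}\|^\alpha,
$$

where $r(a)$ is the clone of $a$, and $d_a,d'_a$ are its edge vectors in $p$ and $q$. Take $p$ generic and $q$ congruent to a generic configuration. On each side, the terms blow up along distinct affine subspaces of codimension three. The complement of all these subspaces is connected, so the identity extends to it. Hence the subspaces on the two sides coincide.

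Near a general point of one subspace, the two singular terms have bounded difference. Both are invariant along the subspace and homogeneous of degree $\alpha<0$ across it, so they are equal. Setting $t=0$ gives a length-preserving bijection on $A_e$. As $e$ was arbitrary, Lemma 4.7 gives a contradiction. ∎

## 6. Application to dense and sparse contact maps

We finally give a simple sufficient condition for (U). Let $P=\sum_r\max_ik_{ri}$ be the *total ploidy*.

**Theorem 6.1.** *If $G$ is $6P$-connected, then (U) holds and $|E|\ge m+6R$, so both parts of Theorem 4.1 apply. If $G$ is $(6P+1)$-connected, then almost every configuration is identifiable for every $\alpha<0$ that is not an even integer.*

*Proof.* Each $H_r$ is $12P$-connected. It is globally rigid by Villányi's theorem that 12-connected graphs are globally rigid in $\mathbb R^3$ [26]. Also $|E|\ge3Pn\ge m+6R$.

By the matroid union formula, (U) follows if $|E\setminus F|+\sum_r\rho_r(F)>m$ for all $F\subsetneq E$. Fix a clone $r$ and let $k=\max_ik_{ri}$. By (2.2), it suffices to prove

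$$
\frac kP|E\setminus F|+\iota_r(V(F))+\sum_t\big(\beta_r(X_t)-6\big)>3N_r-6 \tag{6.1}
$$

for all $F\subsetneq E$ and all partitions $\{F_t\}$ of $F$, where $X_t=V(F_t)$. This is clear if some $X_t=V$. Removing from $F$ a part that is a single edge decreases the left side. So we may assume that $3\le|X_t|<n$ for all $t$.

We distribute the left side as in [18]. Each edge outside $F$ gives $k/(2P)$ to each of its ends. A locus outside $V(F)$ thus receives at least $3k\ge3k_{ri}$. A locus that lies in $d\ge1$ of the sets $X_t$ contributes $3k_{ri}+(d-1)\beta_{ri}$. If $d\ge2$, we call it *shared*, and its surplus over $3k_{ri}$ pays at least $5/2$ to each of its sets.

A set $X_t$ with at least three shared loci receives more than $6$. Suppose that it has $j\le2$ shared loci. By connectivity, at least $6P-j$ edges join its other loci to $V\setminus X_t$, and none of them lies in $F$. So it receives at least

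$$
\frac52j+\frac{k}{2P}(6P-j)\ge3k\ge6 .
$$

Every term $-6$ is therefore paid for, and the left side of (6.1) is at least $3N_r$.

For the last assertion, each $G-i$ is $6P$-connected, so Proposition 5.2 applies. ∎

**Corollary 6.2.** *Let $\alpha<0$ be irrational, let each clone have the same copy number at all loci, and let all pairs be measured. Then almost every configuration is identifiable if $n\ge6P+1$, and almost none is if $n\le6P$.*

*Proof.* The graph $K_n$ is $(n-1)$-connected, which gives the first assertion. If $n\le6P$, then

$$
|E|-m=\tfrac12n(n-1-6P)+6R\le6R-3P\le0 .
$$

So (U) fails, and Theorem 3.1 applies. ∎

In particular, the constant $6P$ in Theorem 6.1 is best possible, and $R$ diploid clones need exactly $12R+1$ loci. Few pairs have to be measured. For $n>6P$, arrange the loci in a cycle and join each to its $3P$ nearest neighbors on either side. This graph is $6P$-connected. With copy numbers as in Corollary 6.2, it has only $6R$ more edges than there are degrees of freedom.

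## 7. Discussion

We determined which sets of unphased power-law contacts identify almost every mixture of polyploid genomes, for all irrational negative exponents. In this model, the loss of phase and the pooling of clones add a purely combinatorial requirement to the one for phased data. It can be checked in polynomial time by matroid partitioning [20], and global rigidity of the phased graphs has a randomized polynomial-time test [13]. No higher-order contacts are needed, in contrast with the squared-distance model of [3].

Several cases remain open. We do not know whether the finite exceptional set in Proposition 5.1 is always empty, and our positive results do not settle any particular even exponent, such as $\alpha=-2$. We have also excluded loci with fewer than two copies. Allowing them brings in the general rigidity problem in $\mathbb R^3$, for which [6] and the recent preprint [28] are the natural tools. Our proofs use neither.

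The results concern positions up to relabeling, so they do not say which beads lie on the same homolog. They assume finitely many structures and no unknown locus-specific biases. Finally, Corollary 4.8 gives no bound on its constants, and we give no efficient reconstruction algorithm. Both would be needed to decide how many clones can be separated at a realistic sequencing depth.
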